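# Backpropagation on a lossy summarization ladder: exact reformulation and simultaneous training of deep ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian (2018) rewrites backpropagation in a deep locally connected ReLU network in terms of the hidden variables of a teacher, under three assumptions: focus, broadness and decorrelation. We show that broadness allows only one input per class, and we remove it. We also characterize decorrelation and bound the error of the reformulation when none of the assumptions holds. We then show that decorrelation can be produced by training. For any teacher with focus and separated label posteriors, plain SGD on a single loss, updating all levels at once, makes a teacher-independent ReLU architecture with shortcuts recover every hidden variable exactly. Earlier guarantees for such teachers train one level at a time. For the Random Hierarchy Model with $L$ levels, the maximal number $m$ of rules per symbol and a large enough vocabulary, $m^{L+O(1)}$ samples suffice.

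## 1 Introduction

Deep convolutional networks appear to discover intermediate concepts although they are given only class labels. Tian (2018) proposed a framework for studying this. A teacher computes the label through a ladder of discrete summaries of growing regions, and the student's forward and backward passes are averaged conditionally on these summaries. His main theorem says that the averaged quantities obey layer-to-layer recursions. He left open whether gradient descent aligns the student's neurons with the summaries.

Guarantees for learning such hierarchies proceed level by level. Mossel (2016) gives a reconstruction algorithm, and Malach & Shalev-Shwartz (2018; 2019) train one layer at a time using correlations between patches and the label. Cagnetta et al. (2024) introduce the Random Hierarchy Model (RHM) and predict that deep networks learn it from about $m^L$ samples. The closest work to ours is Ren et al. (2026). They prove an $O(m^{(1+o(1))L})$ bound for a convolutional network with random Fourier features, trained in $L$ stages. Each stage has its own loss and ignores the later layers. Daniely (2026) also trains layerwise, with labels for the intermediate concepts. Korchinski et al. (2026) need far fewer samples by predicting latent variables, but their theorem excludes the RHM with maximal $m$, whose inputs are uniform.

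Two gaps remain. The reformulation, as we show, applies only to teachers that discard no information. The learning guarantees do not cover a backward pass through levels that are still changing. In this paper we address both:

**(1)** We prove the reformulation without broadness, with a converse, and with error bounds for arbitrary teachers and weights (Thm. 2).

**(2)** We give a ReLU student for which simultaneous SGD recovers the whole ladder, so that decorrelation becomes a conclusion (Thm. 3 and Cor. 4). Receptive fields may overlap, weights may be shared or not, and the teacher need not be a Markov tree.

**(3)** For the RHM with maximal $m$ and a large vocabulary, we obtain the predicted rate $m^L$ up to polynomial factors (Thm. 5).

Simultaneous training has been analyzed in other settings. Allen-Zhu & Li (2023) treat deep quadratic targets. Abbe & Sandon (2020) show that SGD on a specially built network can emulate any efficient learning algorithm, which does not address the representations formed in a locally connected network. Our student is also designed, but it has the teacher's receptive fields, and its neurons become indicators of the teacher's events.

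Sec. 2 fixes notation and Sec. 3 gives the new reformulation. Sec. 4 analyzes training, and Sec. 5 applies the result to the RHM. All proofs are in the Appendix.

## 2 Basic formulation

### 2.1 General setting

The input $x$ is bounded and determines the label $y$. Neurons are arranged in groups $\alpha,\beta,\dots$, which form a finite directed acyclic graph with a single top group $\omega$. Group $\alpha$ sees a part $x_\alpha$ of the input that contains the parts seen by its children, and $x_\omega=x$. The two passes are

$$
f_\alpha^{\rm raw}=b_\alpha+\sum_{\beta\in{\rm ch}(\alpha)}W_{\alpha\beta}f_\beta,\qquad f_\alpha=D_\alpha f^{\rm raw}_\alpha,\qquad g_\beta=D_\beta\sum_{\alpha\in{\rm pa}(\beta)}W_{\alpha\beta}^Tg_\alpha .
$$

Here $D_\alpha$ is the diagonal matrix of gates $\mathbb I[f^{\rm raw}_j>0]$. For input groups and for a linear output it is the identity. The "gradient" $g_\alpha$ is minus the derivative of the loss with respect to $f_\alpha^{\rm raw}$, computed with these gates. The expected update is $\Delta W_{\alpha\beta}=\mathbb E[g_\alpha f_\beta^T]$.

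### 2.2 Marginalized Gradient

Let $\hat g_\alpha=\mathbb E[g_\alpha|x_\alpha]$. As in Tian's Thm. 1, the tower property gives

$$
\hat g_\beta=D_\beta\sum_{\alpha\in{\rm pa}(\beta)}W_{\alpha\beta}^T\,\mathbb E[\hat g_\alpha|x_\beta],\qquad \Delta W_{\alpha\beta}=\mathbb E[\hat g_\alpha f_\beta^T]. \tag{1}
$$

## 3 Teacher-Student Setting

### 3.1 The Summarization Ladder

Each group has a finite-valued summary $z_\alpha$, whose values are called events. At a leaf $z_\alpha=x_\alpha$, and at the top $z_\omega=y$. Above the leaves, $z_\alpha=\psi_\alpha(p_\alpha)$ for a rule $\psi_\alpha$, where $p_\alpha=(z_\beta)_{\beta\in{\rm ch}(\alpha)}$ is the *patch* of $\alpha$. Tian's Thm. 2 assumes the following for $\beta\in{\rm ch}(\alpha)$.

- **Focus.** $x_\beta$ and $z_\alpha$ are independent given $z_\beta$.
- **Broadness.** $x_\alpha$ and $z_\beta$ are independent given $z_\alpha$.
- **Decorrelation.** Given its summary, a neuron's gate is uncorrelated with its raw activation and with its incoming gradient.

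**Theorem 1 (Meaning of the assumptions).**

1. *Broadness holds on an edge iff $z_\beta$ is almost surely a function of $z_\alpha$. If it holds on all edges, the label determines the input.*
2. *The gate of a ReLU neuron in $\alpha$ is uncorrelated with its raw activation given $z_\alpha$ iff the gate is almost surely a function of $z_\alpha$.*

So the lossless teachers of Tian's Thm. 3 are the only ones that satisfy his assumptions throughout the network.

### 3.2 Function Expansion without Broadness

A bar denotes conditioning on a group's own summary, as in $\bar f_\alpha=\mathbb E[f_\alpha|z_\alpha]$. The right-hand sides of Tian's recursions are

$$
\mathsf F_\alpha=\bar D_\alpha\Big(b_\alpha+\sum_{\beta\in{\rm ch}(\alpha)}W_{\alpha\beta}\mathbb E[\bar f_\beta|z_\alpha]\Big),\qquad
\mathsf G_\beta=\bar D_\beta\sum_{\alpha\in{\rm pa}(\beta)}W^T_{\alpha\beta}\mathbb E[\bar g_\alpha|z_\beta],
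$$

and we put $\mathsf G_\omega=\bar g_\omega$.

In this section $\|\cdot\|$ is the $L^2$ norm of a random vector, or the operator norm of a linear map. Write $\Pi_X$ for conditional expectation given $X$. Define the *focus defect* and the *gate defect* by

$$
\epsilon_{\alpha\beta}=\|\Pi_{z_\alpha}(\Pi_{x_\beta}-\Pi_{z_\beta})\|,\qquad
\kappa_\alpha=\max_{j,a}\ {\rm Var}\big((D_\alpha)_{jj}\,\big|\,z_\alpha=a\big)^{1/2}.
$$

The first is a variant of maximal correlation (Rényi, 1959) and vanishes iff focus holds. The second vanishes iff $z_\alpha$ determines the gates. Finally, let $\mathcal E_\alpha=\|\hat g_\alpha-\mathsf G_\alpha\|$.

**Theorem 2 (Reformulation for lossy teachers).** *Let each $z_\alpha$ be any finite-valued function of $x_\alpha$, with $z_\omega=y$. For all weights,*

$$
\|\bar f_\alpha-\mathsf F_\alpha\|\le\kappa_\alpha\|f_\alpha^{\rm raw}-\bar f_\alpha^{\rm raw}\|+\sum_{\beta\in{\rm ch}(\alpha)}\epsilon_{\alpha\beta}\|W_{\alpha\beta}\|\,\|f_\beta-\bar f_\beta\|, \tag{2}
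$$

$$
\|\bar g_\beta-\mathsf G_\beta\|\le\mathcal E_\beta\le\sum_{\alpha\in{\rm pa}(\beta)}\|W_{\alpha\beta}\|\big(\mathcal E_\alpha+(\epsilon_{\alpha\beta}+\kappa_\beta)\|\bar g_\alpha\|\big), \tag{3}
$$

$$
\|\Delta W_{\alpha\beta}-\mathbb E[\bar g_\alpha\bar f_\beta^T]\|_F\le(\mathcal E_\alpha+\epsilon_{\alpha\beta}\|\bar g_\alpha\|)\,\|f_\beta\|. \tag{4}
$$

*In particular, suppose that focus holds and that $g_\omega$ is a function of $y$. Then the identities*

$$
\bar f_\alpha=\mathsf F_\alpha,\qquad \hat g_\beta=\bar g_\beta=\mathsf G_\beta,\qquad \Delta W_{\alpha\beta}=\mathbb E[\bar g_\alpha\bar f_\beta^T] \tag{5}
$$

*hold throughout the network if and only if all gate defects vanish.*

The condition on $g_\omega$ is satisfied by the boundary condition that Tian gives with his recursions. For other losses, the error at the top is the within-class standard deviation of $g_\omega$.

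By Thm. 1, Tian's assumptions imply ours, so Thm. 2 contains his reformulation and its matrix form. The identity $\hat g_\beta=\bar g_\beta$ says more: the marginalized gradient depends on a region only through its summary, even when the activations depend on more.

## 4 Gradient Descent under Reformulation

The condition on the gates cannot be dropped for arbitrary weights. We now show that training can establish it.

### 4.1 The teacher

Regions are arranged in levels $0,\dots,L$. A non-leaf region has an ordered list of at most $s$ children in the level below. All summaries take values in $[V]$, with $V\ge2$. Let $q_\alpha(a)=\mathbb E[e_y|z_\alpha=a]$ be the label posterior, where $e_y$ is a standard basis vector.

To allow weight sharing, we partition the non-leaf regions into $B$ *banks*. Regions in one bank have the same level and the same rule, and their $i$-th children are all leaves or all lie in one bank. One region of each bank is designated as *tapped*. A convolutional network has one bank per level. Without sharing, each region is its own bank.

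Besides focus, we assume the following for some $\pi,\rho\in(0,1]$.

- **Coverage.** Every patch that can occur in a bank has probability at least $\pi$ at its tapped region.
- **Separation.** At each tapped $\alpha\ne\omega$, distinct events satisfy $\|q_\alpha(a)-q_\alpha(a')\|_\infty\ge\rho$.

Identifying events by their label statistics is an idea of the earlier work (Malach & Shalev-Shwartz, 2018; Cagnetta et al., 2024; Ren et al., 2026). Focus alone is not enough for statistical-query learners: parities of unknown subsets of uniform bits are ladders with focus, and they are hard for such learners (Kearns, 1998).

### 4.2 The student

Let ${\rm AND}(a_1,\dots,a_k)=(\sum_ia_i-k+1)_+$, which is one ReLU neuron. Every region below the top outputs a vector $u_\alpha\in[0,1]^K$, and a leaf outputs $e_{x_\alpha}$. Index $r$ ranges over tuples $(r_\beta)_{\beta\in{\rm ch}(\alpha)}$ with entries in $[K]$, and $j$ ranges over $[K]\times\{0,1\}$. A hidden region computes

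$$
\begin{aligned}
\phi_{\alpha,r}&={\rm AND}\big(u_{\beta,r_\beta}:\beta\in{\rm ch}(\alpha)\big)&&\text{(conjunctions)},\\
f^\pm_{\alpha,j}&=\Big(\sum_rW^\pm_{jr}\phi_{\alpha,r}\Big)_+&&\text{(trained layer)},\\
c_{\alpha,j}&=(f^+_{\alpha,j}-f^-_{\alpha,j}-2)_+-(f^+_{\alpha,j}-f^-_{\alpha,j}-3)_+&&\text{(comparators)},\\
u_{\alpha,i}&={\rm AND}(c_{\alpha,(i,0)},c_{\alpha,(i,1)})&&\text{(detectors)}.
\end{aligned}
$$

Each hidden bank has its own matrices $W^\pm$. The top region computes only $\phi_\omega$. The network has one output,

$$
o=\Lambda U\phi_\omega+\sum_{\text{tapped }\alpha\ne\omega}\ \sum_{j,\pm}v_j^\pm\min(f^\pm_{\alpha,j},R)\ \in\mathbb R^V. \tag{6}
$$

Since $\min(f,R)=f-(f-R)_+$, every nonlinearity is a ReLU.

The shortcut vectors $v^\pm_j$ are random and fixed. Draw $\xi\in[0,1]^V$ and $\tau\in[0,1]$ uniformly and independently. Put $\tau_i=(i-\tau)/(K-1)$ and

$$
v^+_{(i,0)}=v^-_{(i,1)}=\xi+\mathbf 1,\qquad v^-_{(i,0)}=(\tau_{i-1}+1)\mathbf 1,\qquad v^+_{(i,1)}=(\tau_i+1)\mathbf 1 .
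$$

Write $d_j=v_j^+-v_j^-$.

This construction uses the random binning of Rahimi & Recht (2007). Shortcuts from hidden layers go back to deep supervision (Lee et al., 2015), and fixed random readouts are used by Mostafa et al. (2018). Ren et al. (2026) read one patch per level and interpret each training stage as a temporary shortcut. Here all shortcuts are permanent.

The loss is $-o_y+\frac\nu2\|o\|_2^2$, so the top gradient is $g=e_y-\nu o$. For $\nu=0$ it depends only on the label. For $\nu>0$ the loss is the square loss $\frac1{2\nu}\|e_y-\nu o\|_2^2$, up to a constant.

We start from $U=0$ and arbitrary entries of $W^\pm$ in $(0,1]$. Each step draws one fresh sample and updates $U$ and all $W^\pm$ by full backpropagation, with one step size $\eta$. For $\delta\in(0,1)$, the parameters are

$$
K=1+\Big\lceil\frac{BV^2}{\delta\rho}\Big\rceil,\qquad \gamma=\frac{\delta^2\rho}{4B^2V^3},\qquad 0<\eta\le\frac{\gamma}{8\log(2KB/(\pi\delta))},\qquad T_0=\Big\lceil\frac{40}{\eta\gamma\pi}\Big\rceil,
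$$

and, for any horizon $T\ge LT_0$,

$$
R=4+3\eta T,\qquad \Lambda=\sqrt{BKR},\qquad 0\le\nu\le\frac{\gamma}{40\Lambda^2(V+\eta T)} .
$$

The student depends on the graph, the banks and the bounds $V,\pi,\rho$. It uses no other information about the rules or the input distribution.

### 4.3 Learning the ladder

Let $g^\pm_{\alpha,j}$ be the gradient at the raw input of $f^\pm_{\alpha,j}$.

**Theorem 3 (Simultaneous training recovers the ladder).** *Assume focus, coverage and separation. With probability at least $1-4\delta$, there are injective maps $\iota_\alpha$ from events to $[K]$ such that the following hold after every number $t\le T$ of steps, for every input in the support and every region $\alpha$ of level $1\le\ell<L$.*

1. ***Selectivity.** $u_{\alpha,i}=0$ unless $i=\iota_\alpha(z_\alpha)$.*
2. ***Alignment.** If $\alpha$ is tapped and $t\ge(\ell-1)T_0$, then wherever $c_{\alpha,j}<1$, the marginalized gradient $\mathbb E[g^+_{\alpha,j}-g^-_{\alpha,j}|x_\alpha]$ has the sign of $\langle d_j,q_\alpha(z_\alpha)\rangle$ and absolute value at least $\gamma/2$.*
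3. ***Recovery.** If $t\ge\ell T_0$, then $u_\alpha=e_{\iota_\alpha(z_\alpha)}$.*
4. ***Classification.** If $t\ge LT_0$, the unique largest coordinate of $o$ is $o_y$.*

With the largest allowed step size, the number of samples is

$$
LT_0=O\Big(\frac{L\,B^4V^6}{\delta^4\,\pi\rho^2}\log\frac{BV}{\pi\rho\delta}\Big).
$$

Parts 2 and 3 answer Tian's question affirmatively for this student. The dependence on depth is polynomial, apart from what enters through $B$, $\pi$ and $\rho$.

The difficulty is that the gradient arriving from higher levels is a product of many weights and can be far larger than the label signal. We do not bound its size. We show instead that, on every sample, it reaches only comparators that should be on, and it only pushes them further on.

**Corollary 4 (Decorrelation is learned).** *Give the detectors of region $\alpha$ the summary $z_\alpha$, its other neurons the summary $p_\alpha$, and the output the summary $y$. On the event of Thm. 3, all gate defects vanish for $(L-1)T_0\le t\le T$. If moreover $\nu=0$, and $x_\beta$ is independent of $p_\alpha$ given $z_\beta$ on every edge of the teacher, then (5) holds at these times.*

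The student has $O(K^s)$ neurons per region. If $s$ is not constant, hashing reduces this to $O(s^2BK/(\delta\pi^2))$, at the cost of a further $\delta$ in failure probability (Sec. 7.5).

## 5 Example application: the Random Hierarchy Model

Consider the RHM on a complete $s$-ary tree of depth $L$, with $s,L\ge2$ and the maximal number $m=V^{s-1}$ of rules per symbol. Independently at each level, the $V^s$ patches are split uniformly at random into $V$ labeled classes of size $m$. These classes define the rule of that level. The input is uniform on $[V]^{s^L}$.

This teacher violates broadness. It satisfies focus and the independence condition of Cor. 4, because sibling subtrees are independent. We use one bank per level and tap the leftmost region.

**Theorem 5 (Sample complexity for the RHM).** *There is an absolute constant $C_0$ with the following property. Let $0<\zeta\le1/2$ and $V\ge C_0\zeta^{-3}\log(LV/\delta)$. With probability at least $1-6\delta$ over the rules, the student and the samples, the hashed student recovers all hidden variables and classifies every input correctly after*

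$$
{\rm poly}(L,V,\log m,1/\delta)\cdot\Big(\frac m{1-\zeta}\Big)^L
$$

*steps of single-sample SGD. Its size is polynomial in this number and in $s^L$.*

Taking $\zeta=1/L$ gives ${\rm poly}(L,V,\log m,1/\delta)\,m^L$, which is $m^{L+O(1)}$ for fixed $\delta$. In this regime, the $o(L)$ term in the exponent of Ren et al. (2026) becomes a constant, and their layerwise schedule is not needed. They too prove lower bounds on the label signal. The sharp form we use is Lemma 5. For other values of $m$, Thm. 3 applies whenever coverage and separation hold.

## 6 Conclusion and future work

The reformulation of backpropagation holds for lossy teachers. Under focus and a label-determined top gradient, it is exact precisely when the summaries determine the gates. For a suitable ReLU student, simultaneous SGD brings the gates into this state and recovers the ladder.

The training theorem has limits. The student has designed fixed sublayers and shortcuts, and the shortcuts supply the signal that identifies the events. The square loss is treated only at small output scale, where classification becomes exact although the loss does not tend to zero. The same result for a generic, randomly initialized network without shortcuts remains open.

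## 7 Appendix

We use four standard facts.

- **Hoeffding's lemma.** If $|X|\le2$, then $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{2\lambda^2}$ for all real $\lambda$.
- **Ville's inequality.** A nonnegative supermartingale started at $1$ ever reaches $M$ with probability at most $1/M$.
- **Chernoff bounds.** A binomial or hypergeometric $X$ with mean $\mu$ satisfies $\mathbb P(X\le\mu/2)\le e^{-\mu/8}$, and $\mathbb P(|X-\mu|\ge\theta\mu)\le2e^{-\theta^2\mu/3}$ for $0<\theta\le1$.
- **Comparison** (Hoeffding, 1963, Thm. 4). The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement.

### 7.1 Meaning of the assumptions

*Proof of Thm. 1.* (1) The variable $z_\beta$ is a function of $x_\alpha$. Broadness therefore makes it independent of itself given $z_\alpha$, hence constant given $z_\alpha$. The converse is immediate. Following a path from $\omega$ to each leaf shows that $y$ determines $x$.

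(2) Condition on $z_\alpha=a$. Let $X$ be the raw activation and $\vartheta=\mathbb P(X>0)$. Then

$$
{\rm Cov}(\mathbb I[X>0],X)=(1-\vartheta)\,\mathbb E[X_+]+\vartheta\,\mathbb E[(-X)_+].
$$

This is positive if $0<\vartheta<1$ and zero otherwise. ∎

### 7.2 Reformulation

*Proof of Thm. 2.* The definition of $\epsilon_{\alpha\beta}$, applied coordinatewise to the operator and to its adjoint, gives

$$
\|\Pi_{z_\alpha}(f_\beta-\bar f_\beta)\|\le\epsilon_{\alpha\beta}\|f_\beta-\bar f_\beta\|,\qquad
\|(\Pi_{x_\beta}-\Pi_{z_\beta})\bar g_\alpha\|\le\epsilon_{\alpha\beta}\|\bar g_\alpha\|. \tag{7}
$$

Since $\bar g_\alpha=\Pi_{z_\alpha}\hat g_\alpha$ and $\mathsf G_\alpha$ is a function of $z_\alpha$,

$$
\mathcal E_\alpha^2=\|\hat g_\alpha-\bar g_\alpha\|^2+\|\bar g_\alpha-\mathsf G_\alpha\|^2. \tag{8}
$$

*Forward pass.* Let $C_\alpha$ be the vector of covariances, given $z_\alpha$, between each gate and its raw activation. Then

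$$
\bar f_\alpha-\mathsf F_\alpha=C_\alpha+\bar D_\alpha\sum_\beta W_{\alpha\beta}\Pi_{z_\alpha}(f_\beta-\bar f_\beta). \tag{9}
$$

Conditional Cauchy–Schwarz gives $\|C_\alpha\|\le\kappa_\alpha\|f^{\rm raw}_\alpha-\bar f^{\rm raw}_\alpha\|$. With (7), this proves (2).

*Backward pass.* Put $h_\beta=\sum_\alpha W_{\alpha\beta}^T\Pi_{z_\beta}\bar g_\alpha$. By (1),

$$
\hat g_\beta-\mathsf G_\beta=D_\beta\sum_\alpha W^T_{\alpha\beta}\Big(\Pi_{x_\beta}(\hat g_\alpha-\bar g_\alpha)+(\Pi_{x_\beta}-\Pi_{z_\beta})\bar g_\alpha\Big)+(D_\beta-\bar D_\beta)h_\beta .
$$

As $h_\beta$ is a function of $z_\beta$, the last term has norm at most $\kappa_\beta\|h_\beta\|\le\kappa_\beta\sum_\alpha\|W_{\alpha\beta}\|\|\bar g_\alpha\|$. Now (7) and (8) give (3).

*Update.* By (1),

$$
\Delta W_{\alpha\beta}-\mathbb E[\bar g_\alpha\bar f^T_\beta]=\mathbb E[(\hat g_\alpha-\bar g_\alpha)f_\beta^T]+\mathbb E\big[\bar g_\alpha\,(\Pi_{z_\alpha}(f_\beta-\bar f_\beta))^T\big].
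$$

Apply $\|\mathbb E[XY^T]\|_F\le\|X\|\|Y\|$, then (7), (8) and $\|f_\beta-\bar f_\beta\|\le\|f_\beta\|$. This proves (4).

*Exactness.* The hypotheses give $\epsilon_{\alpha\beta}=0$ and $\mathcal E_\omega=0$. If all gate defects vanish, downward induction in (3) gives $\mathcal E_\alpha=0$ everywhere, and (5) follows. Conversely, under focus, $\bar f_\alpha=\mathsf F_\alpha$ and (9) force $C_\alpha=0$. Then $\kappa_\alpha=0$ by Thm. 1(2). ∎

### 7.3 Simultaneous training

**Lemma 1.** *Under focus, $\mathbb E[e_y|x_\alpha]=q_\alpha(z_\alpha)$ for every region.*

*Proof.* This holds at $\omega$. If it holds at a parent $\alpha$ of $\beta$, then

$$
\mathbb E[e_y|x_\beta]=\mathbb E[q_\alpha(z_\alpha)|x_\beta]=\mathbb E[q_\alpha(z_\alpha)|z_\beta].
$$

The right side is a function of $z_\beta$, so it equals $q_\beta(z_\beta)$. ∎

**Lemma 2.** *With probability at least $1-2\delta$, the following holds at every tapped $\alpha\neq\omega$. The numbers $\langle\xi,q_\alpha(a)\rangle$ lie in distinct intervals $(\tau_{i-1},\tau_i)$, $i\in[K]$, and each is at distance at least $\gamma$ from every $\tau_i$.*

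*Proof.* The numbers lie in $[0,1]\subset[\tau_0,\tau_K]$. The spacing $w=1/(K-1)$ satisfies $\delta\rho/(2BV^2)\le w\le\delta\rho/(BV^2)$.

Two distinct posteriors differ by at least $\rho$ in some coordinate. Conditioning on the other coordinates of $\xi$ shows that their projections are within $w$ with probability at most $2w/\rho$. There are at most $BV^2/2$ pairs, so the total is at most $\delta$.

Given $\xi$, each of at most $BV$ projections is within $\gamma$ of the shifted grid with probability at most $2\gamma/w$. This total is also at most $\delta$. ∎

Fix such $\xi$ and $\tau$. For a hidden bank with tapped region $\alpha$, let $\iota(a)$ be the index of the interval containing $\langle\xi,q_\alpha(a)\rangle$. By coverage, this map is defined on the events of every region of the bank. At leaves let $\iota$ be the identity.

Each possible patch $p$ of a bank then has its own column $r(p)=(\iota_\beta(p_\beta))_\beta$, and we write $W^\pm_{jp}$ for $W^\pm_{j,r(p)}$. A bank has at most $1/\pi$ possible patches.

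For a probability vector $q$,

$$
\langle d_{(i,0)},q\rangle=\langle\xi,q\rangle-\tau_{i-1},\qquad \langle d_{(i,1)},q\rangle=\tau_i-\langle\xi,q\rangle .
$$

Hence $\langle d_j,q_\alpha(\psi_\alpha(p))\rangle$ is either at least $\gamma$ or at most $-\gamma$. Call the pair $(j,p)$ *positive* or *negative* accordingly. Both comparators of detector $i$ are positive for $p$ iff $i=\iota(\psi_\alpha(p))$.

Since $w\le1/4$, the entries of $v_j^\pm$ lie in $[1/2,5/2]$ and those of $d_j$ lie in $[-2,2]$. Define

$$
\Gamma_{jp}=(W^+_{jp})_+-(W^-_{jp})_+ ,
$$

so that $|\Gamma_{jp}(0)|<1$. Let $\sigma$ be the first time at which some negative pair, in some bank, has $\Gamma_{jp}\ge2$.

**Lemma 3 (Sign of the backward pass).** *Let $t<\sigma$ and $t\le T$. The following hold for every input in the support.*

*(a) At every non-leaf region, $\phi_\alpha=A_\alpha e_{r(p_\alpha)}$ with $A_\alpha\in[0,1]$. At hidden regions, $u_{\alpha,i}=0$ for $i\ne\iota(z_\alpha)$.*

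*(b) $\|g-e_y\|_1\le\gamma/4$. Consequently $0\le\langle v_j^\pm,g\rangle\le3$ and $|\langle d_j,g-e_y\rangle|\le\gamma/2$.*

*(c) At a hidden region with patch $p$,*

$$
g^\pm_{\alpha,j}=\mathbb I[A_\alpha W^\pm_{jp}>0]\,(\mu^\pm_{\alpha,j}\pm\lambda_{\alpha,j}),\qquad
\mu^\pm_{\alpha,j}=\mathbb I[\alpha\text{ tapped},\ f^\pm_{\alpha,j}\le R]\,\langle v_j^\pm,g\rangle, \tag{10}
$$

*where $\lambda_{\alpha,j}\ge0$, and $\lambda_{\alpha,j}=0$ unless $\Gamma_{jp}>2$.*

*Proof.* (a) Use upward induction. If the children's outputs have the stated form, every conjunction other than $r(p_\alpha)$ has a zero input. Its value is then zero and its gate is closed. It follows that $f^+_{\alpha,j}-f^-_{\alpha,j}=A_\alpha\Gamma_{jp_\alpha}$. For negative pairs this is below $2$, so their comparators vanish. Every detector other than $\iota(z_\alpha)$ has such a comparator as an input.

(b) Use induction on $t$. Each earlier top gradient has $\ell_1$ norm at most $2$, so $\|\Lambda U\phi_\omega\|_1\le2\eta T\Lambda^2$. The shortcut sum in (6) has at most $4BK$ terms, so each of its coordinates lies in $[0,10BKR]=[0,10\Lambda^2]$. Thus

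$$
\|g-e_y\|_1=\nu\|o\|_1\le\nu\Lambda^2(2\eta T+10V)\le\gamma/4 .
$$

(c) We show by downward induction that the gradient at the raw input of every conjunction is nonnegative. By (a), only the conjunction $r(p_\alpha)$ can have an open gate, and only if $A_\alpha>0$.

At the top, its gradient is then $\Lambda\langle g,Ue_{r(p_\omega)}\rangle$. By (a), this column of $U$ is a nonnegative combination of earlier top gradients $g'$ from samples with the same patch, hence with the same label. By (b), $\langle g,g'\rangle\ge(3/4)^2-(1/4)^2>0$.

Suppose the claim holds one level above $\alpha$. Detectors feed only conjunctions, and comparators feed only detectors, all with weight $+1$. So the gradient with respect to $c_{\alpha,j}$ is nonnegative. Multiplying it by $\mathbb I[2<A_\alpha\Gamma_{jp}\le3]$ defines $\lambda_{\alpha,j}$, and the chain rule gives (10). If $A_\alpha>0$, the gradient at the active conjunction of $\alpha$ is

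$$
\sum_{j,\pm}W^\pm_{jp}\,g^\pm_{\alpha,j}=\sum_j\Big(\lambda_{\alpha,j}\Gamma_{jp}+\sum_\pm(W^\pm_{jp})_+\,\mu^\pm_{\alpha,j}\Big).
$$

This is nonnegative, because $\lambda_{\alpha,j}>0$ forces $\Gamma_{jp}>2$. ∎

Number the steps $k=0,1,\dots$, with label $y^k$ and top gradient $g^k$. For a patch $p$ of a bank, let $A_p(k)$ be the value of conjunction $r(p)$ at the tapped region in step $k$. Put

$$
N_p(t)=\sum_{k<t}A_p(k),\qquad S_{jp}(t)=\eta\sum_{k<t}A_p(k)\langle d_j,g^k\rangle .
$$

**Lemma 4 (Pathwise comparison).** *Let $t\le\min(\sigma,T)$. Every pair has $W^+_{jp}(t)>0$ and $W^-_{jp}(t)\le R-3$. For a negative pair, both weights lie in $(0,R-3]$ and*

$$
\Gamma_{jp}(t)=\Gamma_{jp}(0)+S_{jp}(t).
$$

*For a positive pair,*

$$
\Gamma_{jp}(t)\ge\min\{3,\ \Gamma_{jp}(0)+S_{jp}(t)\}.
$$

*Proof.* The increment of $W^\pm_{jp}$ is $\eta\sum_{\alpha}\phi_{\alpha,r(p)}g^\pm_{\alpha,j}$, summed over the bank. By (10), $W^+_{jp}$ never decreases. Also by (10), the increment of $W^-_{jp}$ in step $k$ is at most $\eta A_p(k)\langle v_j^-,g^k\rangle$, a number in $[0,3\eta]$. The same bound holds for the increment of $(W^-_{jp})_+$. In particular, $W^-_{jp}\le1+3\eta T=R-3$.

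For a negative pair all $\lambda$-terms vanish. By induction both weights stay in $(0,R-3]$, and their increments are exactly $\eta A_p(k)\langle v_j^\pm,g^k\rangle$.

For a positive pair with $W^+_{jp}(t)>R$, we have $\Gamma_{jp}(t)>3$. Otherwise $W^+_{jp}$ has stayed in $(0,R]$ throughout, so each of its increments was at least $\eta A_p(k)\langle v_j^+,g^k\rangle$. Subtract the bound for $(W_{jp}^-)_+$. ∎

*Proof of Thm. 3.*

**Step 1: concentration.** Fix a pair $(j,p)$ in a bank with tapped region $\alpha$. Let $\chi=1$ if it is positive and $\chi=-1$ otherwise. Put $X_k=\chi\langle d_j,e_{y^k}\rangle\in[-2,2]$ and

$$
Z_t=\sum_{k<\min(t,\sigma,T)}A_p(k)\,(3\gamma/4-X_k).
$$

For $k<\min(\sigma,T)$, condition on the earlier samples and on the part $x_\alpha$ of sample $k$. This determines $A=A_p(k)\in[0,1]$. If $A>0$, the patch at $\alpha$ is $p$ by Lemma 3(a). By Lemma 1, the conditional mean of $X_k$ is then at least $\gamma$. Hoeffding's lemma bounds the conditional expectation of $\exp\big(\frac\gamma8A(3\gamma/4-X_k)\big)$ by

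$$
\exp\big(-\gamma^2A/32+\gamma^2A^2/32\big)\le1 .
$$

So $e^{\gamma Z_t/8}$ is a supermartingale, and $\mathbb P(\max_tZ_t\ge1/\eta)\le e^{-\gamma/(8\eta)}$.

There are at most $2KB/\pi$ pairs. With probability at least $1-\delta$, therefore, $Z_t<1/\eta$ for all pairs and all times. On this event, Lemma 3(b) gives

$$
\chi S_{jp}(t)\ge\eta\sum_{k<t}A_p(k)(X_k-\gamma/2)>\frac{\eta\gamma}4N_p(t)-1\qquad\text{for }t\le\min(\sigma,T). \tag{11}
$$

**Step 2: selectivity.** By Lemma 4 and (11), every negative pair has $\Gamma_{jp}(t)<1+1=2$ for $t\le\min(\sigma,T)$. This excludes $\sigma\le T$. So Lemmas 3 and 4 hold up to time $T$, and part 1 follows.

**Step 3: recovery.** Consider the event that, for each $\ell\le L$ and each bank of level $\ell$, every possible patch appears at the tapped region at least $\pi T_0/2$ times during the steps $(\ell-1)T_0\le k<\ell T_0$. By coverage and the Chernoff bound, it fails with probability at most $(B/\pi)e^{-\pi T_0/8}\le\delta$. Assume that it holds.

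Part 3 is true at the leaves. If it is true at level $\ell-1$, then $A_\alpha=1$ at every region of level $\ell$ from time $(\ell-1)T_0$ to time $T$. Hence every patch of level $\ell$ satisfies

$$
N_p(t)\ge\pi T_0/2\ge20/(\eta\gamma)\qquad\text{for }\ell T_0\le t\le T. \tag{12}
$$

For $\ell<L$, Lemma 4 and (11) now give $\Gamma_{jp}(t)\ge\min\{3,-1+5-1\}=3$ for all positive pairs. Their comparators equal $1$, and so does the detector $\iota(z_\alpha)$. This proves part 3.

**Step 4: alignment.** Under the hypotheses of part 2, $A_\alpha=1$. For a negative pair, (10) and Lemma 4 give $g^+_{\alpha,j}-g^-_{\alpha,j}=\langle d_j,g\rangle$.

For a positive pair with $c_{\alpha,j}<1$, we have $\Gamma_{jp}<3$, so $0<W^+_{jp}<R$. Then (10) gives $g^+_{\alpha,j}-g^-_{\alpha,j}\ge\langle d_j,g\rangle$.

By Lemmas 1 and 3(b), $\mathbb E[\langle d_j,g\rangle|x_\alpha]$ is within $\gamma/2$ of $\langle d_j,q_\alpha(z_\alpha)\rangle$. Part 2 follows.

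**Step 5: classification.** Let $t\ge LT_0$, and take an input with top patch $p$ and label $y$. The first term of (6) is $\eta\Lambda^2\sum_{k<t}A_p(k)g^k$. Every contributing sample has label $y$, so $g^k_y-g^k_{y'}\ge3/4$ for $y'\ne y$. By (12) and the bound on the shortcuts,

$$
o_y-o_{y'}\ge\tfrac34\eta\Lambda^2N_p(t)-10\Lambda^2\ge\Lambda^2(15/\gamma-10)>0 .
$$

The failure probabilities of Lemma 2, Step 1 and Step 3 add up to at most $4\delta$. ∎

### 7.4 Decorrelation after training

*Proof of Cor. 4.* By Thm. 3(3), the detectors of $\alpha$ are functions of $z_\alpha$, and its other neurons are functions of $p_\alpha$. A ReLU's value determines its gate, so all gate defects vanish.

It remains to check focus on the edges of the student. Inside a region, the parent's summary is a function of the child's, so focus is automatic. On edges to the output it follows from Lemma 1. On edges between regions it is the stated assumption. Since $g=e_y$ when $\nu=0$, Thm. 2 gives (5). ∎

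### 7.5 Hashed conjunctions

Let $H=\lceil sB/(\delta\pi^2)\rceil$. For each bank, draw independent uniformly random maps $h_1,\dots,h_s:[H]\times[K]\to[H]$. For a region with children $\beta_1,\dots,\beta_n$, set $\phi^{(0)}=e_1$ and

$$
\phi^{(i)}_r=\sum_{(r',b):\,h_i(r',b)=r}{\rm AND}\big(\phi^{(i-1)}_{r'},u_{\beta_i,b}\big),\qquad \phi_\alpha=\phi^{(n)} .
$$

A bank has at most $1/\pi$ patch prefixes of each length. If the prefixes of length $i-1$ have distinct indices, any two of length $i$ collide with probability $1/H$. So with probability at least $1-\delta$, distinct patches receive distinct indices $r(p)$ in every bank.

The proof of Thm. 3 uses this injectivity and two more properties of the conjunction layer. Both concern inputs of the form $u_\beta=a_\beta e_{\iota(z_\beta)}$ with $a_\beta\in[0,1]$.

- The output is $Ae_{r(p)}$ with $A\in[0,1]$, and $A=1$ when all $a_\beta=1$.
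- No gradient passes if $A=0$. If $A>0$, only coordinate $r(p)$ passes gradient, and a nonnegative gradient there gives nonnegative gradients to all detectors.

Both hold here, because at most one AND neuron per stage has an open gate and all connections have weight $+1$. The construction uses $O(sHK)$ neurons per region.

### 7.6 Random Hierarchy Model

For the random rule $\psi$ of one level, define

$$
M_{ab}=\frac1m\,\#\{p:\psi(p)=a,\ p_1=b\}.
$$

This matrix is doubly stochastic. Its entry $M_{ab}$ is the probability that a parent has value $a$, given that its first child has value $b$.

**Lemma 5.** *There is an absolute constant $c_0>0$ such that, for every fixed $h\in\mathbb R^V$ with $\sum_bh_b=0$ and every $0<\zeta\le1/2$,*

$$
\mathbb P\Big(\|Mh\|_2^2<\frac{1-\zeta}m\|h\|_2^2\Big)\le3V^2e^{-c_0\zeta^3V}.
$$

*Proof.* Put $\theta=\zeta/5\le1/10$. We may assume $\theta^2V\ge1$, since otherwise the bound exceeds $1$ for small $c_0$. Normalize $\|h\|_2^2=V$, so that $h_b^2\le V\le m$.

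Give patch $p$ the value $h_{p_1}$. Then $Y_a=m(Mh)_a$ is the total value of class $a$. Draw the classes one after another, and consider only $a\le n=\lceil(1-\theta)V\rceil$.

Before class $a$ is drawn, the pool of unused patches has size $P_a=(V-a+1)m\ge\theta Vm$. Call it *balanced* if every first symbol has frequency in $[(1-\theta)/V,(1+\theta)/V]$. Each count is hypergeometric with mean at least $\theta m\ge\theta V$. So all $n$ pools are balanced, except with probability $2V^2e^{-\theta^3V/3}$.

Condition on the earlier classes and suppose that the pool is balanced. The value of one draw has variance $\omega_0\in[1-\theta,1+\theta]$, since a variance is the minimum mean squared distance to a constant. It deviates from its mean by at most $2\sqrt m$, so its fourth central moment is at most $4m\omega_0$. Therefore

$$
{\rm Var}(Y_a)=m\omega_0\,\frac{P_a-m}{P_a-1}\ge(1-\theta)^2m,
$$

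and, by comparison with sampling with replacement,

$$
\mathbb E(Y_a-\mathbb EY_a)^4\le4m^2\omega_0+3m^2\omega_0^2\le9m^2\le14\,{\rm Var}(Y_a)^2 .
$$

It follows that $\mathbb EY_a^4\le8\big((\mathbb EY_a)^4+14\,{\rm Var}(Y_a)^2\big)\le112\,(\mathbb EY_a^2)^2$.

Let $X_a=Y_a^2/\mathbb E[Y_a^2|\text{earlier classes}]$ if the pool is balanced, and $X_a=1$ otherwise. Then $X_a\ge0$ has conditional mean $1$ and conditional second moment at most $112$. For $\lambda\ge0$, the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives

$$
\mathbb E[e^{-\lambda X_a}|\text{earlier classes}]\le e^{-\lambda+56\lambda^2}.
$$

With $\lambda=\theta/112$, Markov's inequality yields

$$
\mathbb P\Big(\sum_{a\le n}X_a\le(1-\theta)n\Big)\le e^{-\theta^2n/224}.
$$

Outside the two exceptional events,

$$
m^2\|Mh\|_2^2\ge\sum_{a\le n}Y_a^2\ge(1-\theta)^4mV\ge(1-\zeta)mV .
$$

The two failure probabilities sum to at most the stated bound. ∎

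*Proof of Thm. 5.* Here $B=L$, and coverage holds with $\pi=1/(Vm)$. Let $M_\ell$ be the matrix of level $\ell$. The posterior at the tapped region of level $\ell$ is $q(b)=M_L\cdots M_{\ell+1}e_b$.

For $\ell<k\le L$ and $b\ne b'$, the vector $M_{k-1}\cdots M_{\ell+1}(e_b-e_{b'})$ has zero sum and is independent of $M_k$. Apply Lemma 5 to each of these at most $L^2V^2$ vectors. The total failure probability is at most $3L^2V^4e^{-c_0\zeta^3V}$, which is at most $\delta$ for large $C_0$.

Outside this event, $\|q(b)-q(b')\|_2^2\ge2((1-\zeta)/m)^{L-\ell}$ at every hidden level. Hence separation holds with

$$
\rho^2=\frac1V\Big(\frac{1-\zeta}m\Big)^{L-1}.
$$

Substitute $B$, $\pi$ and $\rho$ into Thm. 3 and Sec. 7.5, taking the largest allowed $\eta$ and $T=LT_0$. This gives the stated number of steps and size, with total failure probability at most $\delta+4\delta+\delta=6\delta$. ∎
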